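# Wide Residual Networks Overfit Noiseless Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test error of a wide ReLU residual network trained by gradient flow on $n$ uniform points of $\mathbb S^{d-1}$, when the labels contain no noise and the classes meet along a smooth boundary. All rates below hold up to logarithmic factors. We first show that early stopping gives test error at most $n^{-2/(d+1)}$ under the square loss and a mild transversality condition, and at most $n^{-1/2}$ under the square or cross-entropy loss when the boundary is linear. We then determine the test error once the training accuracy has settled at 100%. It is $n^{-1/(d-1)}$ for the square loss and $n^{-(d-1)/(3d-5)}$ for the cross-entropy loss, with matching upper and lower bounds. Thus, for every $d\ge4$: $i)$ fitting all the labels can cost a polynomial factor although none of them is wrong; $ii)$ the fitted network suffers from the curse of dimensionality under the square loss but not under cross-entropy. This disproves, in the kernel regime, the hypothesis that for strong signals the time of zero label error is a nearly optimal stopping time.

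## 1 Introduction

Residual networks [4] are commonly trained until they classify every training sample correctly, and they often predict well afterwards. This is known as benign overfitting.

For wide networks, the phenomenon can be studied through the neural tangent kernel [5, 6]. Lai, Yu, Tian and Lin [1] proved that a wide residual network on the sphere follows kernel regression with the residual neural tangent kernel (RNTK). They deduced that early stopping is minimax optimal and that interpolating noisy responses is not.

To reconcile this with practice, they adopted a hypothesis from [2]. It compares the best stopping time $t_{\rm opt}$, the time $t_{\rm label}$ at which the label error vanishes, and the time $t_{\rm loss}$ at which the loss nearly vanishes. Practitioners stop at $t_{\rm label}$. The hypothesis says that $t_{\rm label}$ is close to $t_{\rm opt}$ when the signal is strong, and moves towards $t_{\rm loss}$ as labels are corrupted. In the experiments of [1] with uncorrupted labels, stopping at $t_{\rm label}$ cost almost no test accuracy under either the square or the cross-entropy loss.

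The strong-signal half of the hypothesis is the one that would explain benign overfitting. The known inconsistency theorems for interpolation do not address it, because they are driven by noise. In this paper we test it in the most favorable case, where there is no noise at all. Section 3 reduces the network to a kernel flow for both losses. Section 4 bounds the test error early and late in training, and Section 5 shows that $t_{\rm label}$ falls in the late phase.

### 1.1 Contributions

The table lists the exponent $\beta$ of the test error $n^{-\beta}$.

| Loss | At and after $t_{\rm label}$ | Early stopping, curved boundary | Early stopping, linear boundary |
|---|---|---|---|
| Square | $\frac1{d-1}$ | $\ge\frac2{d+1}$ | $\ge\frac12$ |
| Cross-entropy | $\frac{d-1}{3d-5}$ | not determined | $\ge\frac12$ |

• *Exact exponents at 100% training accuracy.* The exponents at and after $t_{\rm label}$ hold for every smooth boundary. The square-loss exponent tends to zero as $d$ grows, while the cross-entropy exponent stays above $1/3$.

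• *Overfitting without noise.* For $d\ge4$, each early-stopping exponent in the table is strictly larger than the corresponding exponent at $t_{\rm label}$. All the fractions equal $1/2$ when $d=3$, which is the dimension of the synthetic experiment in [1].

### 1.2 Related works

In fixed dimension, interpolation of noisy data with Laplace, Sobolev and neural tangent kernels is inconsistent [9, 10, 11]. The benefit of early stopping under label noise is studied in [12] for clustered data and in [13] in high dimension. Without noise, regularization can improve the classification error [14] and the robust risk [15] of high-dimensional linear models. Here the loss from overfitting is a power of $n$ in the ordinary test error, in fixed dimension.

The closest work is by Paccolat, Spigler and Wyart [16]. Using a scaling argument and simulations, they predicted the learning curve of kernel support vector machines for flat and spherical boundaries. For the Laplace kernel in dimension $d-1$, their exponent is $(d-1)/(3d-5)$. The exponent and its two length scales are therefore theirs. We prove it on the sphere for all smooth boundaries, both for the support vector machine and for the network at finite times. Tomasini, Sclocchi and Wyart [17] analyze the mean squared error of Laplace kernel regression on noiseless labels.

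The two losses give the same classifier in some high-dimensional models [18] and often perform similarly in experiments [19]. Our results separate them polynomially in fixed dimension.

The proofs use several known tools: interpolation by disjoint bumps [9, 10], the comparator inequality for convex losses as in [20], adaptive dyadic partitions [21], leave-out stability [22], and operator concentration [23].

### 1.3 Preliminaries

Fix $d\ge3$. Write $D=d-1$ and $\mathbb S=\mathbb S^{d-1}$, and let $\mu$ be the uniform distribution on $\mathbb S$. Let $\varphi\in C^\infty(\mathbb S)$ have a nonempty zero set $\Gamma$ on which $\nabla\varphi\ne0$. We observe
$$x_1,\dots,x_n\overset{\rm i.i.d.}{\sim}\mu,\qquad y_i=y_*(x_i),\qquad y_*=\operatorname{sign}\varphi .$$
The test error of a function $f$ is
$$\mathcal R(f)=\mu\{x:\ y_*(x)f(x)\le0\}.$$

We may assume that $\varphi$ is the signed distance to $\Gamma$ on the tube $\{|\varphi|<z_0\}$. There we use normal coordinates $(x,z)\in\Gamma\times(-z_0,z_0)$, and $x^\Gamma$ denotes the projection of a point $x$ onto $\Gamma$.

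**Notation.** The geodesic distance is $\theta(x,x')$, and $\vartheta=\min(\theta,\pi-\theta)$. The norm of the Sobolev space $H^s(\mathbb S)$ is $\|\cdot\|_s$, so $\|\cdot\|_0$ is the $L^2(\mu)$ norm. Constants $c,C>0$ do not depend on $n$, the width or the time. We write $a\lessapprox b$ if $a\le b(\log n)^C$ for large $n$, and $a\approx b$ if also $b\lessapprox a$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2 Residual neural tangent kernel

We use the network of [1], with fixed depth $L\ge2$, fixed $a\in(0,1)$, width $m$ and ReLU activation $\sigma$:
$$x^{(0)}=\tfrac1{\sqrt m}Ax,\qquad x^{(l)}=x^{(l-1)}+\tfrac a{\sqrt m}V^{(l)}\sigma\Big(\sqrt{\tfrac2m}\,W^{(l)}x^{(l-1)}\Big),\qquad \text{output } v^Tx^{(L)}.$$
All entries start as independent standard Gaussians, and only $W^{(l)},V^{(l)}$ are trained. As in [1], the predictor $f^m$ is $2^{-1/2}$ times the difference of two identically initialized copies, so it starts at zero.

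Let $\kappa_0(u)=1-\frac1\pi\arccos u$ and $\kappa_1(u)=u\kappa_0(u)+\frac1\pi\sqrt{1-u^2}$. Put $u_0=x^Tx'$ and $u_l=(u_{l-1}+a^2\kappa_1(u_{l-1}))/(1+a^2)$. The RNTK [6, 3] is
$$r(x,x')=a^2\sum_{l=1}^L(1+a^2)^{l-1}\big[\kappa_1(u_{l-1})+u_{l-1}\kappa_0(u_{l-1})\big]\prod_{j=l}^{L-1}\big(1+a^2\kappa_0(u_j)\big).\tag{2.1}$$
Let $\mathcal H$ be its reproducing kernel Hilbert space, $r_x=r(\cdot,x)$, and $T$ its integral operator on $L^2(\mu)$. Let $Rf(x)=f(-x)$.

**Lemma 2.1.**

$i)$ $r=\Phi(\theta)$ with $\Phi$ real-analytic on $[0,\pi]$. In particular, $r$ is Lipschitz and its derivatives of order $k\ge1$ are $O(\vartheta^{1-k})$.

$ii)$ $r$ is a power series in $x^Tx'$ with nonnegative coefficients and a positive linear coefficient.

$iii)$ $T=T_1+T_2R$, where $T_1,T_2$ are classical pseudodifferential operators of order $-d$ that commute with $R$. The principal symbol of $T_1\pm T_2$ is $c_\pm|\xi|^{-d}$, with $c_\pm>0$.

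$iv)$ The eigenvalue of $T$ on harmonics of degree $k$ lies between two positive multiples of $(1+k)^{-d}$. Hence $\mathcal H=H^{d/2}(\mathbb S)$ with equivalent norms.

The decay in $iv)$ is due to [7]; see also [8]. The lemma is proved in Appendix A.

## 3 Uniform approximation of wide residual networks

The network $f^m_t$ is trained by gradient flow on
$$\hat{\mathcal L}(f)=\frac1n\sum_{i=1}^n\ell(y_if(x_i)),\qquad \ell(u)=\tfrac12(1-u)^2\quad\text{or}\quad\ell(u)=\log(1+e^{-u}).$$
These are the square and cross-entropy losses. Both are convex, and $\ell'$ is 1-Lipschitz. The gradient flow of $\hat{\mathcal L}$ in $\mathcal H$ is
$$f_t=\sum_i\alpha_i(t)r_{x_i},\qquad\dot\alpha_i=-\tfrac1ny_i\ell'(y_if_t(x_i)),\qquad\alpha_i(0)=0.\tag{3.1}$$

Let $r^m_t(x,x')$ be the inner product of the parameter gradients of $f^m_t(x)$ and $f^m_t(x')$. We use one result from [1]. With probability tending to one as $m\to\infty$,
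$$\sup_{x,x'}|r^m_t(x,x')-r(x,x')|\le\varepsilon_m:=Cm^{-1/12}\sqrt{\log m}\tag{3.2}$$
at all times at which every weight matrix is within Frobenius distance $m^{1/4}$ of its initial value. This is established in the proof of [1, Proposition 3.2], where the square loss serves only to verify the condition on the weights. See also [3].

**Proposition 3.1.** Fix $\gamma\ge3$ and let $m\ge n^{30\gamma}$. For either loss, w.h.p.
$$\sup_{t\le n^\gamma}\|f^m_t-f_t\|_\infty\le1/n.$$

We keep these assumptions on $\gamma$ and $m$ from now on. The horizon is finite because under cross-entropy the network kernel eventually departs from its limit [24]. The proof is in Appendix A.

## 4 Generalization ability on noiseless labels

### 4.1 Wide residual networks with early stopping

**Theorem 4.1 (Test error with early stopping).**

$i)$ Use the square loss, and suppose that $\Gamma$ and $-\Gamma$ meet transversally or not at all. For $t_*=n^{d/(d+1)}$, w.h.p.
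$$\mathcal R(f^m_{t_*})\lessapprox n^{-2/(d+1)}.$$

$ii)$ Use either loss, and suppose that $y_*(x)=\operatorname{sign}(e^Tx)$ for a unit vector $e$. For a sufficiently small constant $t_*>0$, w.h.p.
$$\mathcal R(f^m_{t_*})\lessapprox n^{-1/2}.$$

The condition in $i)$ holds, for example, whenever $\Gamma$ lies in an open hemisphere. It enters because the kernel is also singular at antipodal points.

The proof, in Appendix C, treats the flow at time $t$ as a smoothing of the labels at scale $b=t^{-1/d}$. Smoothing displaces the decision boundary by at most about $b^2$, and sampling displaces it by at most about $b(nb^D)^{-1/2}$. When $D>2$, the second quantity grows as training proceeds.

### 4.2 Overfitted residual networks

Put $\nu=1/(10D^2)$ and $t_1=n^{1+1/D+\nu}$.

**Theorem 4.2 (Test error late in training).** For every smooth boundary $\Gamma$, w.h.p. and simultaneously for all $t\in[t_1,n^\gamma]$,
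$$\mathcal R(f^m_t)\approx\begin{cases}n^{-1/(d-1)}&\text{for the square loss,}\\ n^{-(d-1)/(3d-5)}&\text{for the cross-entropy loss.}\end{cases}$$

The proof is in Appendix D. It uses the sample spacing $h=n^{-1/D}$ and two further scales:
$$(w,\eta)=(h,h)\ \ \text{(square)},\qquad (w,\eta)=\big(n^{-\frac D{3D-2}},\,n^{-\frac2{3D-2}}\big)\ \ \text{(cross-entropy)}.$$
In both cases
$$w\le h\le\eta,\qquad N:=nw=\eta^{-(D-1)},\tag{4.1}$$
and the theorem states that $\mathcal R\approx w$.

These scales have a simple meaning. About $N$ samples lie within distance $w$ of $\Gamma$, and they are about $\eta$ apart. Fitting them individually costs $N/\eta=\eta^{-D}$ in squared norm. Under the square loss, the remaining samples require a function that climbs from $-1$ to $1$ and then stays flat, which costs $w^{-D}$. Under cross-entropy the function may keep climbing, so $\varphi/w$ suffices, at cost $w^{-2}$. Equating the costs determines $w$ and $\eta$.

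**Remark 4.3.** The cross-entropy rate also holds for the hard-margin support vector machine without offset, for any kernel satisfying Lemma 2.1 $i)$ and $iv)$. This includes the Laplace kernel on $\mathbb S$. See the end of Appendix D.

## 5 The time of zero label error

We define $t_{\rm label}$ as the time from which the training accuracy stays at 100%:
$$t_{\rm label}=\sup\{t\ge0:\ y_if^m_t(x_i)\le0\text{ for some }i\}.$$
Correct signs do not require a small loss, so it is not obvious that Theorem 4.2 applies at this time. The next result, proved in Appendix E, shows that it does.

**Theorem 5.1 (Label errors persist into the late phase).** For every smooth boundary and either loss, w.h.p.
$$\tfrac12n^\nu t_1\le t_{\rm label}\le n^3 .$$

**Corollary 5.2.** Let $d\ge4$. In either setting of Theorem 4.1, w.h.p.
$$\inf_{t_{\rm label}\le t\le n^\gamma}\mathcal R(f^m_t)\gtrapprox n^{\frac{d-3}{d^2-1}}\,\mathcal R(f^m_{t_*}).$$
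Moreover, every time $t\le n^\gamma$ whose test error is no larger than that at $t_*$ satisfies $t\le2n^{-\nu}t_{\rm label}$. This applies in particular to an optimal stopping time in $[0,n^\gamma]$.

*Proof.* By Theorem 5.1, Theorem 4.2 applies on $[t_{\rm label},n^\gamma]$. The three differences of exponents are $\frac{D-2}{D(D+2)}$, $\frac{D-2}{2D}$ and $\frac{D-2}{6D-4}$, and the first is the smallest. Since it is positive, a time as good as $t_*$ must precede $t_1$. ∎

## 6 Conclusion and discussion

We determined the test error of a wide residual network that has fitted noiseless labels, for both losses used in [1]. For $d\ge4$, training to 100% accuracy can be polynomially worse than stopping early. Signal strength alone therefore cannot explain benign overfitting in the kernel regime: the dimension and the loss also matter.

The results have three limitations. Theorem 4.1 gives upper bounds only, so we have not shown that early stopping is useless when $d=3$. For cross-entropy, we proved a gain from early stopping only for linear boundaries. Finally, $t_{\rm label}$ is the time of the last label error, and we do not exclude earlier moments at which the label error vanishes temporarily. Whether feature learning removes the gap is also open.

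## A Proofs in Section 2 and Section 3

*Proof of Lemma 2.1.* $i)$ Put $\theta_l=\arccos u_l$. The functions
$$\kappa_0(\cos\theta)=1-\frac\theta\pi,\qquad\kappa_1(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}\pi=1-\frac{\theta^2}2+O(\theta^3)$$
are analytic. Hence the map $\theta_{l-1}\mapsto\theta_l$ is analytic at $0$, with derivative $1$. It is analytic on $(0,\pi]$ because $|u_l|<1$ there, and its derivative at $\pi$ is $0$. So $\Phi$ is analytic. The derivative bounds follow from those for the geodesic distance.

$ii)$ The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative, and this property is preserved by sums, products and compositions. The term $l=1$ of (2.1) has a positive linear coefficient.

$iii)$ Write $\Phi(\theta)=\Phi_1(\theta)+\Phi_2(\pi-\theta)$, with smooth $\Phi_j$ vanishing near $\pi$. Let $T_j$ have kernel $\Phi_j(\theta)$. Near the diagonal, this kernel is a smooth function plus $\theta$ times a smooth function. Thus $T_j$ is a classical pseudodifferential operator of order $-d$ [25], with principal symbol $-c_D\Phi_j'(0)|\xi|^{-d}$ for some $c_D>0$. This gives $c_\pm=c_D(-\Phi'(0)\pm\Phi'(\pi))$.

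Differentiate (2.1). At $0$ all $L$ terms contribute with the same sign, and at $\pi$ only $\kappa_0(u_0)$ has a nonzero derivative. We obtain
$$-\Phi'(0)\ge\frac{La^2(1+a^2)^{L-1}}\pi,\qquad0<\Phi'(\pi)\le\frac{a^2(1+a^2)^{L-1}}\pi .$$
Since $L\ge2$, both $c_\pm$ are positive.

$iv)$ The operator $T_1\pm T_2-c_\pm(1-\Delta)^{-d/2}$ has order $-d-1$. So the eigenvalue of degree $k$ is $c_\pm k^{-d}(1+O(1/k))$, according to the parity of $k$. The series in $ii)$ must then have infinitely many positive coefficients of each parity. The kernel $(x^Tx')^j$ has a positive eigenvalue in each degree $k\le j$ of the same parity as $j$. Hence no eigenvalue of $T$ vanishes. ∎

*Proof of Proposition 3.1.* Along a gradient flow, the parameters move by at most $(t\hat{\mathcal L}(0))^{1/2}\le n^{\gamma/2}\le m^{1/4}$. So (3.2) holds up to time $n^\gamma$.

Define $\tilde f_t\in\mathcal H$ by (3.1), with $f^m_t(x_i)$ in place of $f_t(x_i)$ on the right. We have $\frac1n\sum_i|\ell'(y_if^m_t(x_i))|\le1$; for the square loss this follows from the decrease of the loss. Hence $\|f^m_t-\tilde f_t\|_\infty\le\varepsilon_mt$.

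Thus $\tilde f_t$ solves the gradient flow in $\mathcal H$ up to an error of norm $C\varepsilon_mt$. The gradient of a convex function is monotone, so $\|\tilde f_t-f_t\|_{\mathcal H}\le C\varepsilon_mt^2$. Finally, $\varepsilon_mn^{2\gamma}=o(1/n)$. ∎

## B Sobolev estimates

We first recall four standard facts.

**Bumps.** A bump of radius $\delta$ at $x$ is a smooth function $\psi$ with values in $[0,1]$, supported in $B(x,\delta)$ and equal to $1$ on $B(x,\delta/2)$, with $|\nabla^k\psi|\le C_k\delta^{-k}$. For bumps with disjoint supports and radii $\delta_i$, interpolation between $L^2$ and $H^d$ gives
$$\Big\|\sum_ic_i\psi_i\Big\|_{\mathcal H}^2\le C\sum_ic_i^2/\delta_i.\tag{B.1}$$

**Smoothed labels.** Let $\omega$ be smooth, odd, nondecreasing and equal to the sign function outside $[-1,1]$. For small $b$, the function $g_b=\omega(\varphi/b)$ satisfies
$$\|g_b-y_*\|_0^2\le Cb,\qquad\|g_b\|_s^2\le Cb^{1-2s}\quad(1\le s\le d).\tag{B.2}$$

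**Traces.** We have $\|u\|_{H^{D/2}(\Gamma)}\le C\|u\|_{\mathcal H}$, and
$$\int_\Gamma\sup_{|z|<z_0}|u(x,z)|^2\,dx\le C\|u\|_0\|u\|_1.\tag{B.3}$$

**Local polynomials.** Consider balls $B$ of a common small radius $\rho$ with bounded overlap, either all in $\mathbb S$ or all in $\Gamma$. In both cases, the smoothness of $u\in\mathcal H$ exceeds half the dimension by $1/2$. The Bramble–Hilbert lemma [26] and the Sobolev embedding give polynomials $P_B$ of degree at most $d$ in local coordinates, and numbers $|u|_B$, such that
$$\sup_B|u-P_B|+\rho^{1/2}[u-P_B]_{C^{1/2}(B)}\le\rho^{1/2}|u|_B,\qquad\sum_B|u|_B^2\le C\|u\|_{\mathcal H}^2.\tag{B.4}$$
By the Markov and Remez inequalities, there are constants $C_0,c_0$ for which every such polynomial has two properties.

- (P1) On a ball of radius $C_0\rho$, it has constant sign and at least half its maximal modulus on some sub-ball of radius $\rho$.
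- (P2) On any ball, its modulus is at least $c_0$ times its maximal modulus on half of the ball.

The next lemma controls the effect of moving points onto $\Gamma$. Part (c) uses the kernel expansion of $f$, and its gain over (b) is essential for the square loss.

**Lemma B.1.** Let $f\in\mathcal H$ and $1/n\le z_1\le w$.

(a) $\int_\Gamma\sup_{|z|\le z_1}|f(x,z)-f(x,0)|^2dx\lessapprox z_1^2\|f\|_{3/2}^2$.

(b) If the samples $(x_i)_{i\in I}$ are $\eta$-separated and $|\varphi(x_i)|\le z_1$, then
$$\sum_{i\in I}|f(x_i)-f(x_i^\Gamma)|^2\lessapprox z_1\|f\|_{\mathcal H}^2+Nz_1^2\|f\|_{3/2}^2 .$$

(c) Suppose also that $f\in\operatorname{span}(r_{x_1},\dots,r_{x_n})$, and that each $x_i$ with $i\in I$ is at $\vartheta$-distance at least $\delta\ge8z_1$ from all other samples. Then $z_1\|f\|_{\mathcal H}^2$ in (b) can be replaced by $z_1^2\delta^{-1}\|f\|_{\mathcal H}^2$.

*Proof.* For $k=1,2,4,\dots$, let $f^{(k)}$ be the part of $f$ with harmonic degrees in $[k-1,2k-1)$.

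(a) Apply (B.3) to $f^{(k)}$ and to its gradient. The square root of the left side for $f^{(k)}$ is at most
$$C\min(1,kz_1)k^{1/2}\|f^{(k)}\|_0\le C\min(1/k,z_1)\|f\|_{3/2}.$$
Now sum over $k$.

(b) Cover $\mathbb S$ by balls $B$ of radius $1/k$ with bounded overlap. The rescaled Sobolev inequality gives
$$\sum_B\sup_B|\nabla^jf^{(k)}|^2\le Ck^{D+2j}\|f^{(k)}\|_0^2\qquad(j=0,1).$$
Each ball meets at most $C(1+Nk^{1-D})$ of the segments $[x_i,x_i^\Gamma]$. Using $j=1$ if $kz_1\le1$ and $j=0$ otherwise, we get
$$\Big(\sum_{i\in I}|f^{(k)}(x_i)-f^{(k)}(x_i^\Gamma)|^2\Big)^{1/2}\le C\min(1,kz_1)\Big(\frac{\|f\|_{\mathcal H}}{\sqrt k}+\frac{\sqrt N\|f\|_{3/2}}k\Big).\tag{B.5}$$
Again sum over $k$.

(c) Split $f=f^{\rm lo}+f^{\rm hi}$ at degree $1/\delta$. Summing (B.5) over $k\le C/\delta$ gives the claim for $f^{\rm lo}$.

For $f^{\rm hi}$, let $G_i=r_{x_i}-r_{x_i^\Gamma}$, and let $\psi_i$ be the sum of bumps of radius $\delta/2$ at $x_i$ and $-x_i$. Put
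$$G_i^0=\psi_i\,(G_i-G_i(x_i)),\qquad G_i^1=G_i-G_i^0 .$$
The functions $G_i^0$ vanish at every sample, have disjoint supports, and are bounded by $Cz_1$. By Lemma 2.1 $i)$, each $G_i^1$ is smooth, with $|\nabla^kG_i^1|\le Cz_1(\delta+\vartheta(\cdot,x_i))^{-d}$ for $k\le d$.

For a unit vector $(c_i)$, set $F^j=\sum_ic_iG_i^j$. The points are $\delta$-separated and $d>D$, so the Schur test gives
$$\|F^0\|_0\le Cz_1\delta^{D/2},\qquad\|F^1\|_d\le Cz_1\delta^{D/2-d}.$$
Since $f$ lies in the span of the $r_{x_i}$, we have $\langle f,F^0\rangle_{\mathcal H}=0$. Therefore
$$\sum_ic_i\big(f^{\rm hi}(x_i)-f^{\rm hi}(x_i^\Gamma)\big)=\langle f^{\rm hi},F^1\rangle_{\mathcal H}-\langle f^{\rm lo},F^0\rangle_{\mathcal H}\le C\|f^{\rm hi}\|_0\|F^1\|_d+C\|f^{\rm lo}\|_d\|F^0\|_0 .$$
Here $\|f^{\rm hi}\|_0\le C\delta^{d/2}\|f\|_{\mathcal H}$ and $\|f^{\rm lo}\|_d\le C\delta^{-d/2}\|f\|_{\mathcal H}$. So the right side is at most $Cz_1\delta^{-1/2}\|f\|_{\mathcal H}$. Take the supremum over $(c_i)$. ∎

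## C Proof of Theorem 4.1

### C.1 Curved boundaries

Let $t=t_*$ and $b=t^{-1/d}=n^{-1/(d+1)}$, so that $nb^D=b^{-2}$. Call a function $u$ *negligible* if $\|u\|_0\lessapprox b^{3/2}$ and $\|u\|_1\lessapprox b^{1/2}$. The population flow is $\bar f_s=(I-e^{-sT})y_*$.

**Step 1: $f_t-\bar f_t$ is negligible w.h.p.** Let $\mu_n$ be the empirical measure, and set
$$T_n=\frac1n\sum_ir_{x_i}\otimes r_{x_i},\qquad\zeta_s=\int(y_*-\bar f_s)(x)\,r_x\,d(\mu_n-\mu)(x).$$
Then $f_t-\bar f_t=\int_0^te^{-(t-s)T_n}\zeta_s\,ds$.

Put $Q=T+1/t$. By rotation invariance and Lemma 2.1 $iv)$,
$$\|Q^{-1/2}r_x\|_{\mathcal H}^2=\operatorname{tr}(TQ^{-1})\le Cb^{-D}=o(n/\log n).$$
The operator Bernstein inequality (see [23]) therefore gives $Q\preceq2(T_n+1/t)$ w.h.p. On this event,
$$\|Q^{1/2}e^{-(t-s)T_n}Q^{1/2}\|\le\frac C{1+t-s}.$$

By (B.2) at scale $s^{-1/d}$, and the bound $\|e^{-sT}g\|_0\le s^{-1/2}\|g\|_{\mathcal H}$, we have $\|y_*-\bar f_s\|_0^2\le Cs^{-1/d}$. Hence $\mathbb E\|Q^{-1/2}\zeta_s\|_{\mathcal H}^2\le Cb^2s^{-1/d}$. By Markov's inequality, w.h.p.
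$$\|f_t-\bar f_t\|_0+b^{d/2}\|f_t-\bar f_t\|_{\mathcal H}\lessapprox b\int_0^t\frac{s^{-1/(2d)}}{1+t-s}\,ds\lessapprox b^{3/2}.$$
Interpolation gives the $H^1$ bound.

**Step 2: reduction to one dimension.** Let $\chi:\mathbb R\to[0,1]$ be smooth, even, supported in $(-z_0,z_0)$ and equal to $1$ near $0$. For a function $\psi$ on $\mathbb R$, put
$$J\psi=(\chi\psi)\circ\varphi,\qquad J_\pm=\tfrac12(I\pm R)J.$$
Let $S_\pm$ be the Fourier multiplier $c_\pm\langle\xi\rangle^{-d}$ on $\mathbb R$, where $\langle\xi\rangle=(1+\xi^2)^{1/2}$. We claim that
$$\|(TJ_\pm-J_\pm S_\pm)\psi\|_2\le C\|\psi\|_{H^{1-d}(\mathbb R)}.\tag{C.1}$$

Indeed, $TJ_\pm=\frac12(I\pm R)(T_1\pm T_2)J$. Localize by a partition of unity in normal coordinates; the pieces away from the diagonal are smoothing. An operator with symbol $q(x,z,\xi',\xi)$ acts on functions of $z$ alone as the one-dimensional operator with symbol $q(x,z,0,\xi)$. Since $|\nabla\varphi|=1$, the symbol obtained from $(T_1\pm T_2)J$ is $\chi(z)c_\pm\langle\xi\rangle^{-d}$ plus a symbol of order $-d-1$ that depends smoothly on $x$. This proves (C.1).

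Take $\psi_0=\chi\cdot\operatorname{sign}$. Since $|\hat\psi_0(\xi)|\le C/\langle\xi\rangle$, we have $\|e^{-sS_\pm}\psi_0\|_{H^{1-d}}\le Cs^{-1+1/(2d)}$. Also $\|e^{-sT}u\|_j\le Cs^{-(2-j)/d}\|u\|_2$ for $j=0,1$. Duhamel's formula and (C.1) give
$$\|e^{-tT}J_\pm\psi_0-J_\pm e^{-tS_\pm}\psi_0\|_j\le C\int_0^t(t-s)^{-\frac{2-j}d}s^{-1+\frac1{2d}}ds\le Cb^{3/2-j}.$$

The function $y_*-J\psi_0$ is smooth, so its image under $e^{-tT}$ is $O(1/t)$ in $H^1$. The function $\operatorname{sign}-\psi_0$ is odd with derivative in $C_c^\infty$, so its image under $e^{-tS_\pm}$ is $O(1/t)$ in $C^1[-z_0,z_0]$.

Define $\Psi_\pm=(I-e^{-tS_\pm})\operatorname{sign}$. Since $J=J_++J_-$, we have shown that $f_t=F_1+F_2+u$, where $u$ is negligible and
$$F_1=(1-\chi(\varphi))\,y_*+\chi(\varphi)\frac{\Psi_++\Psi_-}2(\varphi),\qquad F_2(x)=\Big[\chi\,\frac{\Psi_+-\Psi_-}2\Big](\varphi(-x)).$$

**Step 3: the sign of the profile.** Let $p_\pm(\xi)=\frac d{d\xi}\exp(-tc_\pm\langle\xi\rangle^{-d})$, which is nonnegative for $\xi>0$. Let $\operatorname{Si}$ be the sine integral. Integration by parts gives
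$$\Psi_\pm(z)=\int_0^\infty\tfrac2\pi\operatorname{Si}(z\xi)\,p_\pm(\xi)\,d\xi .$$
The weight $p_\pm$ has total mass $1-e^{-tc_\pm}$, has mass at least $c$ on $[1/b,2/b]$, and satisfies $\int p_\pm(\xi)\xi^{-1}d\xi\le Cb$. For $s>0$,
$$c\min(1,s)\le\tfrac2\pi\operatorname{Si}(s)\le1.2,\qquad\big|\tfrac2\pi\operatorname{Si}(s)-1\big|\le C/s.$$
It follows that
$$y_*F_1\ge\max\Big\{c\min\Big(1,\frac{|\varphi|}b\Big),\ 1-\frac{Cb}{|\varphi|}\Big\},\qquad|F_2(x)|\le\min\Big\{0.6,\ \frac{Cb}{|\varphi(-x)|}\Big\}.$$

For a large constant $C_1$, we have $y_*(F_1+F_2)\ge0.3$ on $\{|\varphi|\ge C_1b\}$. By Proposition 3.1, the errors of $f^m_t$ in this region have measure at most $C\|u\|_0^2\lessapprox b^3$.

In the remaining tube, an error at $(x,z)$ requires $c|z|/b\le|F_2|+|u|+1/n$. These errors have measure at most
$$Cb\int_\Gamma\sup_{|z|\le C_1b}\big(|F_2|+|u|+1/n\big)\,dx.$$
By transversality, the integral of the first term is at most $Cb\log(1/b)$. By (B.3), the integral of the second is $\lessapprox b$. Hence $\mathcal R(f^m_t)\lessapprox b^2$. ∎

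### C.2 Linear boundaries

Let $\bar f_t$ be the gradient flow in $\mathcal H$ of $\mathcal L(f)=\int\ell(y_*f)\,d\mu$, started at zero. Monotonicity of $\nabla\hat{\mathcal L}$ gives
$$\|f_{t_*}-\bar f_{t_*}\|_{\mathcal H}\le\int_0^{t_*}\|\nabla\hat{\mathcal L}(\bar f_t)-\nabla\mathcal L(\bar f_t)\|_{\mathcal H}\,dt.$$
The right side has expectation $O(n^{-1/2})$.

We have $\bar f_{t_*}=T(y_*W)$, where $W=-\int_0^{t_*}\ell'(y_*\bar f_t)\,dt$. Since $\|\bar f_t\|_\infty\le Ct$, we have $W\ge c$ if $t_*$ is a small constant. By uniqueness of the flow, $W$ is invariant under $x\mapsto-x$ and under the reflection $x\mapsto x^*$ in $\Gamma$. So only the odd part $r_{\rm o}$ of the power series of $r$ contributes, and $r_{\rm o}'\ge c$ by Lemma 2.1 $ii)$. For $e^Tx>0$,
$$\bar f_{t_*}(x)=\int_{e^Tx'>0}\big[r_{\rm o}(x^Tx')-r_{\rm o}(x^Tx'^*)\big]W(x')\,d\mu(x')\ge c\,e^Tx .$$
The other side is symmetric. Hence w.h.p. all errors of $f^m_{t_*}$ lie in $\{|e^Tx|\le n^{-1/2}\log n\}$. ∎

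## D Proof of Theorem 4.2

### D.1 Bounds along the flow

Put $\Xi_t=1+\hat{\mathcal L}(f_t)/w$.

**Lemma D.1.** W.h.p., for all $t\le n^\gamma$,
$$\|f_t\|_{\mathcal H}^2+\int_0^t\hat{\mathcal L}(f_s)\,ds\lessapprox\eta^{-D},\qquad\|f_t\|_{3/2}^2\lessapprox\Xi_t/w^2.\tag{D.1}$$
For the square loss, also $\|f_t-g_\eta\|_0^2\lessapprox\eta\,\Xi_t$.

*Proof.* Let $I_0=\{i:|\varphi(x_i)|\le2w\}$. For $i\in I_0$, let $\delta_i$ be the smaller of $\eta$ and half the distance from $x_i$ to the nearest other sample in $I_0$. Let $\psi_i$ be a bump of radius $\delta_i$ at $x_i$.

For $\delta\le\eta$ we have $\mathbb P(\delta_i<\delta\mid x_i)\le Cn\delta^{D-1}\min(\delta,w)$. By (4.1), and since $w=\eta$ when $D=2$, this gives $\mathbb E[1/\delta_i\mid x_i]\le C/\eta$. Define
$$g=g_\eta+\sum_{i\in I_0}(y_i-g_\eta(x_i))\psi_i\ \ \text{(square)},\qquad g=\frac\varphi w+\sum_{i\in I_0}y_i\psi_i\ \ \text{(cross-entropy)}.$$
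In the first case $g(x_i)=y_i$ for all $i$. In the second case $y_ig(x_i)\ge1$ for all $i$, and $w^{-2}=\eta^{-D}$. In both cases (B.1) and (B.2) give $\mathbb E\|g\|_{\mathcal H}^2\le C\eta^{-D}$.

By convexity, every $G\in\mathcal H$ satisfies
$$\frac d{dt}\tfrac12\|f_t-G\|_{\mathcal H}^2\le\hat{\mathcal L}(G)-\hat{\mathcal L}(f_t).$$
Take $G=g$ for the square loss and $G=(\gamma\log n)g$ for cross-entropy. Then $\hat{\mathcal L}(G)\le n^{-\gamma}$, and integration gives the first bound in (D.1). For cross-entropy, the second bound follows because $d/2\ge3/2$.

Now consider the square loss. W.h.p. every ball of radius $h\log n$ contains a sample. Then (B.4) and (P1) give, for all $u\in\mathcal H$,
$$\|u\|_0^2\lessapprox\frac1n\sum_iu(x_i)^2+h^d\|u\|_{\mathcal H}^2 .$$
W.h.p. only $O(n\eta)$ samples have $g_\eta(x_i)\ne y_i$. So $u=f_t-g_\eta$ satisfies $\|u\|_0^2\lessapprox\eta\,\Xi_t$. The second bound in (D.1) follows from (B.2) and the inequality $\|u\|_{3/2}^2\le C(\eta^{-3}\|u\|_0^2+\eta^{d-3}\|u\|_{\mathcal H}^2)$. ∎

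The loss is nonincreasing, so $\hat{\mathcal L}(f_t)\lessapprox\eta^{-D}/t$. For $t\ge t_1$ this gives $n\hat{\mathcal L}(f_t)\lessapprox Nn^{-\nu}$ and $\Xi_t\le2$. Hence there is a fixed power $M$ of $\log n$ such that w.h.p. every $f=f_t$ with $t\in[t_1,n^\gamma]$ satisfies
$$f=\sum_i\alpha_ir_{x_i},\quad\|f\|_{\mathcal H}^2\le M\eta^{-D},\quad\|f\|_{3/2}^2\le Mw^{-2},\quad\#\{i:y_if(x_i)<\tfrac12\}\le Nn^{-\nu/2}.\tag{D.2}$$

### D.2 The lower bound

**Proposition D.2.** For either choice of scales, w.h.p. every $f$ satisfying (D.2) has $\mu\{y_*f\le-c\}\gtrapprox w$.

*Proof.* Let $P\ge\log^2n$ be a power of $\log n$, to be chosen. Put $z_1=w/P$ and $\delta=h/\log n$. W.h.p. at least $cN/P$ samples lie in the layer $\{|\varphi|\le z_1\}$.

Discard each of them that has another sample within $\vartheta$-distance $\delta$, or another sample of the layer within distance $\eta$. The conditional probability of being discarded is at most $C(n\delta^D+nz_1\eta^{D-1})=o(1)$. So w.h.p. the remaining set $I$ has at least $cN/P$ elements.

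By Lemma B.1(c), (D.2) and $w^2\le\eta h$,
$$\sum_{i\in I}|f(x_i)-f(x_i^\Gamma)|^2\lessapprox z_1^2\big(\eta^{-D}/h+N/w^2\big)\le2N/P^2 .$$
The hidden logarithmic factor does not depend on $P$. Fix $P$ so large that the sum is $o(N/P)$. By the last condition in (D.2), $|f(x_i^\Gamma)|\ge1/4$ for at least half of the indices in $I$.

Apply (B.4) to the balls $B_i\subset\Gamma$ of radius $\eta$ around these projections. For at least half of them, $|f|_{B_i}^2\lessapprox1/\eta$. On a concentric ball of radius $\eta/(\log n)^C$, the function $f$ is then within $o(1)$ of a polynomial whose modulus at the center is at least $1/4$. By (P2), $|f|\ge c_0/8$ on half of this smaller ball. There are $\gtrapprox N$ such balls, with bounded overlap. Hence $|f|\ge c_0/8$ on a set $E\subset\Gamma$ of area $\gtrapprox1$.

Finally, apply Lemma B.1(a) at the scale $z_2=w/(\log n)^{C'}$, with $C'$ large. For at least half of the points $x\in E$, we get $|f(x,z)-f(x,0)|\le c_0/16$ for all $|z|\le z_2$. On each such segment $f$ keeps its sign, while $y_*$ changes sign at the midpoint. So $y_*f\le-c_0/16$ on a set of measure $\gtrapprox z_2\approx w$. ∎

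### D.3 The upper bound for cross-entropy

**Proposition D.3.** With the cross-entropy scales, w.h.p. every $f$ that satisfies (D.2), $y_i\alpha_i\ge0$ for all $i$, and $\sum_i|\alpha_i|\le M\eta^{-D}$ has $\mu\{y_*f\le1/8\}\lessapprox w$.

*Proof.* The signs of the coefficients force their mass to lie near $\Gamma$:
$$\sum_i|\alpha_i|\,|\varphi(x_i)|=\langle f,\varphi\rangle_{\mathcal H}\lessapprox\eta^{-D/2}\le N.\tag{D.3}$$
We use this to approximate $f$ by a sum of $\lessapprox N$ kernel functions.

*An adaptive partition.* Project the dyadic cubes on the faces of $[-1,1]^d$ radially onto $\mathbb S$. For a cell $Q$, write $|\alpha|(Q)=\sum_{x_i\in Q}|\alpha_i|$. Let $\epsilon=(\log n)^{-2}$. Starting from the faces, split a cell of level $j$ whenever $2^{-j}|\alpha|(Q)>\epsilon$. The process stops after $O(\log n)$ levels. We count the split cells of level $j$.

- If $2^{-j}\le\eta$, there are at most $\eta M\eta^{-D}/\epsilon\lessapprox N$ of them.
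- If $2^{-j}>\eta$, at most $C2^{j(D-1)}\le CN$ cells lie within distance $2^{-j}$ of $\Gamma$. Every other split cell contributes at least $c\epsilon$ to (D.3), so there are $\lessapprox N$ of these as well.

Thus the final partition has $\lessapprox N$ cells.

*Approximation.* On each final cell $Q$, of level $j$, replace $x'\mapsto r(x,x')$ by its Lagrange interpolant of degree $D+1$ in each coordinate. This replaces the terms of $f$ with $x_i\in Q$ by $(D+2)^D$ kernel functions at grid nodes, with coefficients at most $C|\alpha|(Q)$ in modulus. By Lemma 2.1 $i)$, the error at $x$ is at most
$$C\,|\alpha|(Q)\,2^{-j}\big(1+2^j\vartheta(x,Q)\big)^{-(D+1)}.$$
These errors sum to at most $C\epsilon$ over each level, and so to $o(1)$ in total. Round the new coefficients to multiples of $n^{-2}$.

Each node and each coefficient has only $n^{O(1)}$ possible values. Therefore a deterministic set $\mathcal G$ with $\log|\mathcal G|\lessapprox N$ contains, for every admissible $f$, a function $g$ with $\|f-g\|_\infty\le1/8$.

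*Generalization.* By the multiplicative Chernoff bound and a union bound, w.h.p. all $g\in\mathcal G$ satisfy
$$\mu\{y_*g\le\tfrac14\}\le\frac2n\,\#\{i:y_ig(x_i)\le\tfrac14\}+\frac{C\log(n|\mathcal G|)}n .$$
For the approximant of $f$, the right side is $\lessapprox N/n=w$ by (D.2). ∎

### D.4 Completion of the proof

By Proposition 3.1, it suffices to bound $\mu\{y_*f_t\le-c\}$ from below and $\mu\{y_*f_t\le1/8\}$ from above. Proposition D.2 gives the lower bound for both losses.

For the square loss, $\mu\{y_*f_t\le1/8\}\le C\eta+C\|f_t-g_\eta\|_0^2\lessapprox w$ by Lemma D.1.

For cross-entropy, $0<-\ell'\le\ell$. Hence $y_i\alpha_i(t)\ge0$ and $\sum_i|\alpha_i(t)|\le\int_0^t\hat{\mathcal L}(f_s)\,ds\lessapprox\eta^{-D}$. Proposition D.3 applies, after enlarging $M$ if necessary. This proves Theorem 4.2. ∎

For Remark 4.3, let $f$ minimize $\|f\|_{\mathcal H}$ subject to $y_if(x_i)\ge1$ for all $i$. Its norm is at most that of the function $g$ in Lemma D.1. The optimality conditions give $y_i\alpha_i\ge0$ and $\sum_i|\alpha_i|=\|f\|_{\mathcal H}^2$. So Propositions D.2 and D.3 both apply.

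## E Proof of Theorem 5.1

### E.1 The flow on the boundary

Let $q=2$ for the square loss and $q=1$ for cross-entropy. With $u_-=\max(-u,0)$, we have $u_-^q\le2\ell(u)$ and $\ell(u)\le C(1+|u|^q)$.

**Lemma E.1.** W.h.p., for all $t\le n^\gamma$ and $\epsilon\le\eta$,
$$\int_\Gamma|f_t|^q\lessapprox\Xi_t,\qquad\int_\Gamma\ \sup_{x'\in\Gamma,\ \theta(x,x')\le\epsilon}|f_t(x)-f_t(x')|\,dx\lessapprox(\epsilon/\eta)^{1/2}\,\Xi_t .$$

*Proof.* Let $I_\pm$ be maximal $\eta$-separated sets of samples with $0<\pm\varphi(x_i)\le w$, and let $\rho=\eta\log^2n$. By (4.1), w.h.p. every ball of radius $\rho$ in $\Gamma$ contains the projection of a point of $I_+$ and of a point of $I_-$.

Cover $\Gamma$ by balls $B$ of radius $C_0\rho$ with bounded overlap, such that the concentric balls of half the radius still cover $\Gamma$. In the sub-ball that (P1) provides for $P_B$, choose a projection $x_i^\Gamma$ whose label $y_i$ is opposite to the sign of $P_B$. By (B.4),
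$$\sup_B|f_t|\le C\Big[(y_if_t(x_i))_-+|f_t(x_i)-f_t(x_i^\Gamma)|+\rho^{1/2}|f_t|_B\Big].$$
Raise this to the power $q$, use $s^q\le1+s^2$ on the last two terms, and sum over $B$. Lemmas B.1(b) and D.1 give
$$\sum_B\sup_B|f_t|^q\lessapprox n\hat{\mathcal L}(f_t)+N+Nw^2\|f_t\|_{3/2}^2+\eta\|f_t\|_{\mathcal H}^2\lessapprox N\,\Xi_t .$$
Each ball has area $\approx1/N$, which proves the first bound.

For $x,x'\in B$ at distance at most $\epsilon$, (B.4) and Markov's polynomial inequality give
$$|f_t(x)-f_t(x')|\le C(\epsilon/\rho)^{1/2}\Big(\sup_B|f_t|+\rho^{1/2}|f_t|_B\Big).$$
Summing over $B$ proves the second bound. ∎

### E.2 The upper bound on $t_{\rm label}$

Since $\eta^{-D}\le n$, Lemma D.1 and Proposition 3.1 give $n\hat{\mathcal L}(f^m_t)=o(1)$ at $t=n^3$. The network's loss never increases, and a label error would force $n\hat{\mathcal L}\ge\ell(0)$. So $t_{\rm label}\le n^3$.

### E.3 The lower bound on $t_{\rm label}$

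Put $t_2=n^\nu t_1=n^{1+2\nu}/h$ and $\varsigma=n^{-3\nu}$. We find three nearby samples, two positive and one negative, that cannot all be classified correctly throughout $[t_2/2,t_2]$.

**Step 1: choice of the triple.** Call distinct indices $S=(i,j,k)$ a *candidate* if $\varphi(x_i)$, $\varphi(x_j)$ and $-\varphi(x_k)$ lie in $(0,\varsigma w]$, and the three projections onto $\Gamma$ are pairwise within distance $\varsigma h$. For either choice of scales, $N^3h^{2(D-1)}\ge n^{1/D}$. So the number $Z$ of candidates satisfies
$$\mathbb EZ\ge c\,n^3(\varsigma w)^3(\varsigma h)^{2(D-1)}\ge c\,\varsigma^{2D+1}n^{1/D}\to\infty .$$
Disjoint index triples are independent, and $n\varsigma w(\varsigma h)^{D-1}\le1$. Hence $\operatorname{Var}Z\le C\,\mathbb EZ$, and $Z\ge\frac12\mathbb EZ$ w.h.p.

Condition on a given $S$ being a candidate. Let $f^-_t$ be the flow (3.1) with these three terms removed from the loss, keeping the factor $1/n$. It is independent of the three points, and Lemmas D.1 and E.1 hold for it with the same proofs. In particular, its quantity $\Xi^-_t$ satisfies
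$$\int_0^{t_2}\Xi^-_t\,dt\lessapprox t_2+n/\eta\le2t_2.$$

Each of the three projections has a bounded conditional density on $\Gamma$. Write $\operatorname{osc}_S$ for the oscillation over the three points. By Lemmas B.1(a), D.1 and E.1 and Markov's inequality, with conditional probability $1-o(1)$,
$$\int_0^{t_2}\sum_{l\in S}\ell(y_lf^-_t(x_l))\,dt\lessapprox t_2,\qquad\int_0^{t_2}\operatorname{osc}_Sf^-_t\,dt\lessapprox\varsigma^{1/2}t_2,\tag{E.1}$$
and no sample outside $S$ lies within $h/\log n$ of $x_i$.

The expected number of candidates that lack these properties is therefore $o(\mathbb EZ)$. So w.h.p. some candidate $S$ has all of them, and we fix it.

**Step 2: stability.** Let $u_t=f_t-f^-_t$. By convexity, the samples outside $S$ contribute a nonpositive amount to the derivative of $\|u_t\|_{\mathcal H}^2$. Applying convexity to the three remaining terms gives
$$\frac d{dt}\tfrac12\|u_t\|_{\mathcal H}^2\le\frac1n\sum_{l\in S}\big[\ell(y_lf^-_t(x_l))-\ell(y_lf_t(x_l))\big].$$
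By (E.1), $\|u_t\|_{\mathcal H}^2\lessapprox n^{2\nu}/h$ for $t\le t_2$. Since $\|r_x-r_{x'}\|_{\mathcal H}^2\le C\theta(x,x')$, we get $\operatorname{osc}_Su_t\lessapprox n^{-\nu/2}$. Hence
$$\int_0^{t_2}\operatorname{osc}_Sf_t\,dt=o(t_2).\tag{E.2}$$

Let $\psi$ be a bump of radius $h/\log n$ at $x_i$. It equals $1$ on the triple and $0$ at all other samples, so $\langle f_t^-,\psi\rangle_{\mathcal H}=0$. By (B.1), for $t\le t_2$,
$$\Big|\sum_{l\in S}\alpha_l(t)\Big|=|\langle u_t,\psi\rangle_{\mathcal H}|\lessapprox n^\nu/h.\tag{E.3}$$

**Step 3: contradiction.** Suppose that the network makes no label error on $[t_2/2,t_2]$. The triple carries both labels, so Proposition 3.1 gives $\max_{l\in S}|f_t(x_l)|\le\operatorname{osc}_Sf_t+1/n$ on this interval. We have $\sum_{l\in S}y_l=1$ and $-\ell'(0)\ge1/2$, and $\ell'$ is 1-Lipschitz. So by (3.1),
$$\frac d{dt}\sum_{l\in S}\alpha_l\ge\frac1n\Big(\frac12-3\operatorname{osc}_Sf_t-\frac3n\Big).$$
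By (E.2), the sum increases by at least $(\frac14-o(1))\,n^{2\nu}/h$ over $[t_2/2,t_2]$. This contradicts (E.3). Hence $t_{\rm label}\ge t_2/2$. ∎
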